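# Attack Accuracy and Oracle Complexity in Convex Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training solves an inner maximization problem for every example it visits. When the loss is convex in $d$ model weights, the standard way to reach excess adversarial risk $\epsilon$ is to draw $\epsilon^{-2}$ examples and attack each one to accuracy $\epsilon$. The known first-order methods that avoid multiplying these two costs need the gradient at an approximate attack to converge at a guaranteed rate, as it does under strong concavity. In this work, we determine the oracle complexity of the problem without that assumption, up to factors logarithmic in $1/\epsilon$. For smooth concave inner problems it is $\tilde\Theta(\epsilon^{-2}\min\{d^{1/4},\epsilon^{-1/2}\})$, and for Lipschitz concave ones it is $\tilde\Theta(\epsilon^{-2}\min\{d,\epsilon^{-2}\})$. The standard bounds are $\epsilon^{-5/2}$ and $\epsilon^{-4}$. We also obtain matching bounds for smooth nonconcave inner problems of fixed dimension and for nonsmooth convex nested expectations. The upper bounds come from one polynomial-time algorithm, which attacks most examples only to accuracy about $1/\sqrt d$. When a coarse and a fine attack give very different gradients, the algorithm uses their disagreement as a certificate of curvature that pays for the remaining attack error.

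## 1 Introduction

Adversarial training (AT) fits a model to the worst perturbation of each training example (Madry et al., 2018). Finding that perturbation is an optimization problem of its own, and it usually accounts for most of the cost of training. Several popular variants reduce this cost by shortening the attack or by sharing its gradient computations with the weight update (Shafahi et al., 2019; Wong et al., 2020).

While short attacks often work in practice, the general convergence guarantees call for long ones. Suppose the loss is convex in the weights. Stochastic gradient descent needs about $\epsilon^{-2}$ examples to reach excess risk $\epsilon$, and an attack with error $\tau$ adds a bias of $\tau$. If such an attack costs $\tau^{-p}$ gradient evaluations, the total cost is $\epsilon^{-2-p}$.

Multilevel Monte Carlo methods can remove this overhead by running long attacks on a few examples only (Blanchet & Glynn, 2015; Hu et al., 2021; 2023). They require the weight gradients at a coarse and a fine attack to be close. Without strong concavity this fails even for bilinear losses, since two almost optimal perturbations can give opposite gradients. It is therefore natural to ask whether the product $\epsilon^{-2-p}$ is necessary in general. To the best of our knowledge, neither a better first-order bound nor a matching lower bound has been published.

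In this work, we show that the answer depends on the number $d$ of weights. The product is optimal for $d\ge\epsilon^{-2}$. For smaller $d$ the complexity is as follows, up to logarithmic factors.

| Loss as a function of the perturbation | One $\epsilon$-accurate attack | Standard AT | Optimal, $d\le\epsilon^{-2}$ |
|---|---|---|---|
| Smooth and concave | $\epsilon^{-1/2}$ | $\epsilon^{-5/2}$ | $d^{1/4}\epsilon^{-2}$ |
| Lipschitz and concave | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $d\,\epsilon^{-2}$ |
| Smooth, nonconcave, fixed dimension $k\le4$ | $\epsilon^{-k/2}$ | $\epsilon^{-2-k/2}$ | $d^{k/4}\epsilon^{-2}$ |
| Smooth, nonconcave, fixed dimension $k\ge4$ | $\epsilon^{-k/2}$ | $\epsilon^{-2-k/2}$ | $d\,\epsilon^{-k/2}$ |

For the upper bounds, we maintain a log-concave distribution over the weights and attack its mean with increasing accuracy. If two successive gradients are close in the norm given by the covariance, their difference is a correction of small variance. Otherwise, their two linear models form a sharp kink near the mean. The average height of this kink exceeds the remaining attack error, so the attack can stop. In both cases the correction is convex and small.

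Our contributions are the following:

- Designing a polynomial-time multilevel algorithm that needs no agreement between coarse and fine gradients,
- Proving lower bounds for all randomized first-order algorithms that match it in every dimension, up to logarithmic factors,
- Showing that in the concave cases, a fixed budget shared equally among the examples must be of order $\epsilon^{-2-p}$, even for $d=1$,
- Deriving the sample complexity of nonsmooth convex nested expectations from the same algorithm.

## 2 Related Work

**Convergence and Cost of Adversarial Training:** Sinha et al. (2018), Wang et al. (2019) and Seidman et al. (2020) prove convergence to stationary points under global or local strong concavity of the inner problem. Under a similar assumption, Ye et al. (2021) analyze attacks that grow longer during training. Huang et al. (2022) treat stored per-example perturbations as block coordinate ascent in a convex-concave game. Ribeiro et al. (2024) give fast solvers for linear models, where the attack has a closed form. Our results concern the population adversarial risk and require neither strong concavity nor a closed form.

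**Inexact Oracles and Multilevel Monte Carlo:** The additive effect of inner errors on stochastic subgradient methods is classical; see Guigues (2021) for two-stage programs. Multilevel estimation and its randomized form were developed by Giles (2008) and Rhee & Glynn (2015), among others. They were applied to gradients by Blanchet & Glynn (2015), Asi et al. (2021) and Hu et al. (2021; 2023). We use their randomly truncated telescoping sum, but not their assumption that the variance of the gradient increments decays. Increments of loss *values* do have decaying variance. However, generic methods based on noisy values need $\Omega(d^2/\epsilon^2)$ evaluations (Shamir, 2013).

**Exponential Weights and Oracle Lower Bounds:** Querying the mean of a log-concave distribution is standard in cutting-plane methods and online learning (Bertsimas & Vempala, 2004; Hazan et al., 2007; van der Hoeven et al., 2018). Surrogate losses adapted to the current distribution appear in bandit convex optimization (Bubeck et al., 2017). Our lower bounds use the hard function of Nemirovski & Yudin (1983), its local smoothing (Guzmán & Nemirovski, 2015) and its randomization (Diakonikolas & Guzmán, 2019). We combine these with a coin-estimation argument of the kind used by Agarwal et al. (2012).

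## 3 Preliminaries

An example $z$ is drawn from an unknown distribution $\mathcal D$. The loss of weights $w\in W\subset\mathbb R^d$ under a perturbation $\delta\in\Delta\subset\mathbb R^k$ is $h(w,\delta;z)$. We write

$$f(w;z):=\max_{\delta\in\Delta}h(w,\delta;z),\qquad R(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)].$$

The excess risk of an algorithm with output $\hat w\in W$ is $\mathbb E[R(\hat w)]-\min_W R$.

The algorithm knows $W$ and $\Delta$, and accesses an unlimited i.i.d. sequence $z_1,z_2,\dots$ through a first-order oracle. A query specifies an example and a point $(w,\delta)\in W\times\Delta$. The answer is the value of $h$ and its (sub)gradients in both variables. The algorithm may be randomized and may revisit examples in any order. Its cost is its expected number of queries.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_H:=\sqrt{v^\top Hv}$ and $x_+:=\max\{x,0\}$. The notation $\tilde\Theta$ hides powers of $\log(1/\epsilon)$.

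### 3.1 Adversarial Training

The routine $\mathrm{Attack}(w,z,\tau)$ finds a perturbation $\delta$ with $h(w,\delta;z)\ge f(w;z)-\tau$ and returns $g\in\partial_wh(w,\delta;z)$. Standard AT calls it with the same accuracy on every example.

> **Algorithm 1: Standard Adversarial Training**
>
> **Input:** accuracy $\tau$, number of steps $T$, initial point $w_1\in W$.
>
> For $t=1,\dots,T$:
> 1. Draw $z_t$ and set $g_t\gets\mathrm{Attack}(w_t,z_t,\tau)$.
> 2. Set $w_{t+1}\gets\mathrm{Proj}_W(w_t-2g_t/\sqrt T)$.
>
> **Output:** $\frac1T\sum_{t=1}^T w_t$.

## 4 Attack Accuracy and Excess Risk in Adversarial Training

Our upper bounds use only the following property of an attack.

**Definition 1.** A vector $g$ is a *$\tau$-subgradient* of $f(\cdot;z)$ at $w$ if

$$\langle g,u-w\rangle\le f(u;z)-f(w;z)+\tau\qquad\text{for all }u\in W.\tag{1}$$

An attack is *$\zeta$-reliable* if every call $\mathrm{Attack}(w,z,\tau)$ returns a vector of norm at most 1 that is a $\tau$-subgradient with probability at least $1-\zeta$.

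The baseline guarantee is well known.

**Theorem 1** (Standard AT). *Let $W$ be a convex body in the unit ball, and let every $f(\cdot;z)$ be convex and 1-Lipschitz. With a $\zeta$-reliable attack, Algorithm 1 has excess risk at most $2/\sqrt T+\tau+4\zeta$.*

*Proof.* Projected gradient descent satisfies $\sum_t\langle g_t,w_t-u\rangle\le2\sqrt T$ for all $u\in W$. Apply (1) and Jensen's inequality. For failed calls, note that every vector of norm at most 1 is a 4-subgradient. ∎

To count queries, we make the following assumptions.

**Assumption 1.** $W$ is a convex body in the unit ball of $\mathbb R^d$. The loss $h$ is continuous in $(w,\delta)$ and convex in $w$, and the returned subgradients in $w$ have norm at most 1.

**Assumption 2.** $\Delta$ is a compact convex subset of the unit ball of $\mathbb R^k$. The function $h(w,\cdot\,;z)$ belongs to one of three classes, each with an exponent $p$:

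- **(S)** concave with 1-Lipschitz gradient, $k$ arbitrary, and $p=1/2$;
- **(L)** concave with supergradients of norm at most 1, $k$ arbitrary, and $p=2$;
- **(N)** possibly nonconcave with 1-Lipschitz gradient, $k$ fixed, and $p=k/2$.

In case (N), constants may depend on $k$. In the other cases they are absolute.

Under Assumption 1, $f(\cdot;z)$ is convex and 1-Lipschitz. The routine of Section 3.1 is 0-reliable, because $f(u;z)\ge h(u,\delta;z)\ge h(w,\delta;z)+\langle g,u-w\rangle$.

Under Assumption 2, the routine costs $O(\tau^{-p})$ queries for $\tau\le1$. This is achieved by accelerated projected gradient ascent in case (S) and by projected supergradient ascent in case (L) (Nesterov, 2018). In case (N), query a $\sqrt\tau$-net of $\Delta$. At each net point $x$, the model $h(x)+\langle\nabla_\delta h(x),\delta-x\rangle-\frac12\|\delta-x\|^2$ lies between $h(\delta)-\|\delta-x\|^2$ and $h(\delta)$. Maximizing it over $x$ and $\delta$ therefore gives error at most $\tau$.

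## 5 Oracle Complexity Bounds for Adversarial Training

This section presents the multilevel algorithm, its cost and the matching lower bounds. The proofs are in Appendices A.1–A.3.

Fix $\epsilon\le1/20$ and a decay exponent $a\ge5/4$. Define

$$\Lambda:=d\ln(1/\epsilon),\qquad\tau_j:=2^{-j}\Lambda^{-1/2},\qquad L:=\min\{j\ge0:\tau_j\le\epsilon\},\qquad q_j:=2^{-aj},$$

$$S:=\sum_{j=0}^L2^{(a-2)j},\qquad\eta:=\frac{\epsilon\Lambda}{10^6S},\qquad T:=\Big\lceil\frac{2\cdot10^6S}{\epsilon^2}\Big\rceil.$$

We have not optimized the numerical constants.

> **Algorithm 2: Multilevel Adversarial Training**
>
> **Initialize** the density $\pi_1(u)\propto e^{-\Lambda\|u\|^2/2}$ on $W$.
>
> For $t=1,\dots,T$:
> 1. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Choose $w_t\in W$ and $H_t$ such that
> $$\|w_t-\mu_t\|_{\Sigma_t^{-1}}\le\epsilon,\qquad\tfrac12\Sigma_t\preceq H_t\preceq2\Sigma_t.\tag{2}$$
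> 2. Draw $z_t$. Independently draw a level $J_t\in\{0,\dots,L\}$ with $\Pr(J_t\ge j)=q_j$ for $0\le j\le L$.
> 3. Set $g_0\gets\mathrm{Attack}(w_t,z_t,\tau_0)$, $\phi_0(u)\gets\langle g_0,u-w_t\rangle$ and $\phi_1,\dots,\phi_L\gets0$.
> 4. For $j=1,\dots,J_t$, set $g_j\gets\mathrm{Attack}(w_t,z_t,\tau_j)$ and $v_j\gets g_j-g_{j-1}$.
>    - *Stable level:* if $\|v_j\|_{H_t}\le30\tau_j$, set $\phi_j(u)\gets\langle v_j,u-w_t\rangle$.
>    - *Unstable level:* otherwise, set $\phi_j(u)\gets\dfrac{30\tau_j}{\|v_j\|_{H_t}}\langle v_j,u-w_t\rangle_+$ and leave the loop over $j$.
> 5. Set $\hat\ell_t\gets\sum_{j=0}^{J_t}\phi_j/q_j$ and $\pi_{t+1}(u)\propto\pi_t(u)e^{-\eta\hat\ell_t(u)}$.
>
> **Output:** $\frac1T\sum_{t=1}^T w_t$.

**Theorem 2** (Excess risk of multilevel AT). *Let $W$ be a convex body in the unit ball, and let every $f(\cdot;z)$ be convex and 1-Lipschitz. Suppose that $\Lambda<\epsilon^{-2}$ and that the attack is $\epsilon^2$-reliable. Then Algorithm 2 has excess risk at most $10\epsilon$, and its expected number of attacks of accuracy $\tau_j$ is at most $Tq_j$.*

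*If $W$ is the unit ball and $a$ is fixed, the algorithm can be implemented with excess risk at most $12\epsilon$ using $\mathrm{poly}(d,1/\epsilon)$ arithmetic operations in addition to the attacks.*

**Remark 1.** With $a=2$, the expected number of attacks of accuracy $\tau_j$ is $O(d\tau_j^2\epsilon^{-2}\log^2(1/\epsilon))$. In particular, only $O(d\log^2(1/\epsilon))$ examples are attacked to the target accuracy $\epsilon$. This holds for any inner problem, including discrete ones.

**Remark 2.** At an unstable level, rescaling $v_j$ controls the variance but leaves an attack error of up to $\tau_{j-1}$ uncorrected. Taking the positive part raises the average of the surrogate under $\pi_t$ by at least this amount. It also keeps the surrogate convex, so that $\pi_{t+1}$ is again log-concave.

To state the resulting cost, let $\bar d:=\min\{d,\epsilon^{-2}\}$ and

$$Q_p(d,\epsilon):=\max_{\epsilon\le\tau\le1}\ \tau^{-p}\,\frac{\min\{1,d\tau^2\}}{\epsilon^2}=\begin{cases}\bar d^{\,p/2}\,\epsilon^{-2},&p\le2,\\ \bar d\,\epsilon^{-p},&p\ge2.\end{cases}\tag{3}$$

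**Theorem 3** (Upper bound). *Under Assumptions 1 and 2, for every $\epsilon\le1/20$, excess risk $\epsilon$ can be attained at cost*

$$O\big(Q_p(d,\epsilon)\log^{\alpha}(1/\epsilon)\big),$$

*where $\alpha=p/2$ for $p<2$, $\alpha=3$ for $p=2$, and $\alpha=1$ for $p>2$. For $p<2$, the algorithm uses $O(\epsilon^{-2})$ examples.*

In case (S), the average number of gradient evaluations per example is therefore $O((d\log(1/\epsilon))^{1/4})$, compared with $\epsilon^{-1/2}$ for Algorithm 1. The next theorem shows that the dependence on $d$ cannot be improved.

**Theorem 4** (Lower bound). *In each of the cases (S), (L) and (N), there are constants $c,\epsilon_0>0$ with the following property. For all $d\ge1$ and $\epsilon\le\epsilon_0$, any algorithm with excess risk at most $\epsilon$ on all instances has cost at least $c\,Q_p(d,\epsilon)$ on some instance.*

*In the hard instances, $W$ is the unit ball, $\Delta$ is an $\ell_\infty$ ball, and $h$ is jointly 1-Lipschitz. In cases (S) and (N), $h$ is also jointly 1-smooth. In case (S), perturbation dimension $k=O(d^{3/4}\log(2d))$ suffices.*

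The uneven allocation of effort in Algorithm 2 is also necessary.

**Theorem 5** (Lower bound for equal budgets). *Consider case (S) or (L), with any $d\ge1$ and $\epsilon\le\epsilon_0$. Suppose an algorithm has excess risk at most $\epsilon$ on all instances, queries at most $n$ examples, and queries each at most $m$ times, where $n$ and $m$ do not depend on $k$. Then $n=\Omega(\epsilon^{-2})$ and $m=\Omega(\epsilon^{-p})$.*

**Remark 3.** Theorem 5 covers any fixed number of epochs over a training set with a fixed number of attack steps per visit. It allows warm starts, stored perturbations and simultaneous updates. Every such scheme costs $nm=\Omega(\epsilon^{-2-p})$. For fixed $d$, this exceeds the cost in Theorem 3 by a factor polynomial in $1/\epsilon$.

## 6 Nested Expectations

Theorem 2 does not require the inner problem to be a maximization. Consider conditional stochastic optimization (Hu et al., 2020) over the unit ball $W$, with

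$$f(w;z)=\Psi\big(\mathbb E[Mw+b\mid z];z\big).$$

Here $\Psi(\cdot;z)$ is a known convex 1-Lipschitz function, and $\|M\|_F,\|b\|\le1$. The learner can draw $z$ and then draw pairs $(M,b)$ conditionally on $z$. Its cost is the expected total number of draws.

For nonsmooth $\Psi$, biased stochastic gradient descent costs $O(\epsilon^{-4})$ (Hu et al., 2020). The multilevel improvement of Hu et al. (2021) assumes a smooth outer function. Algorithm 2 needs no smoothness.

**Theorem 6.** *For $\epsilon\le1/20$, excess risk $\epsilon$ can be attained in this model at cost $O(\bar d\,\epsilon^{-2}\log^4(1/\epsilon))$, and cost $\Omega(\bar d\,\epsilon^{-2})$ is necessary.*

The proof is in Appendix A.4. The new part is the upper bound. The lower bound is a separable coin problem, similar to the one used by Wang & Yang (2023) for finitely many outer functions.

## 7 Conclusion

We determined the first-order oracle complexity of convex adversarial training for three classes of inner problems, up to logarithmic factors. When $p\le2$, the average example requires the effort of an attack of accuracy about $\max\{\epsilon,1/\sqrt d\}$. In the smooth concave case, our bounds differ by a factor of $\log^{1/4}(1/\epsilon)$.

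These results concern black-box access to losses that are convex in the weights. Algorithm 2 relies on log-concave sampling, so its polynomial overhead is large, and we do not claim that it is practical. It remains open to attain the same query bounds with cheap updates and to remove the logarithms.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
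- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- V. Guigues. Inexact stochastic mirror descent for two-stage nonlinear stochastic programs. *Math. Programming*, 2021.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. *COLT*, 2018.
- Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
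- Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.
- Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
- Z. Huang et al. Fast adversarial training with adaptive step size. arXiv:2206.02417, 2022.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
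- C. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Ribeiro, T. Schön, D. Zachariah, F. Bach. Efficient optimization algorithms for linear adversarial training. arXiv:2410.12677, 2024.
- J. Seidman, M. Fazlyab, V. Preciado, G. Pappas. Robust deep learning as optimal control: insights and convergence guarantees. arXiv:2005.00616, 2020.
- A. Shafahi et al. Adversarial training for free! *NeurIPS*, 2019.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- B. Wang, T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv preprint, 2023.
- Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, Q. Gu. On the convergence and robustness of adversarial training. *ICML*, 2019.
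- E. Wong, L. Rice, J. Z. Kolter. Fast is better than free: revisiting adversarial training. *ICLR*, 2020.
- N. Ye, Q. Li, X.-Y. Zhou, Z. Zhu. Amata: an annealing mechanism for adversarial training acceleration. *AAAI*, 2021.

## A Proof of the Oracle Complexity Bounds

We first collect the published facts about log-concave distributions that we use.

**Lemma 1.**

(a) *(Brascamp & Lieb, 1976.) If a density is proportional to $e^{-\Lambda\|u\|^2/2}$ times a log-concave function, its covariance is at most $I/\Lambda$.*

(b) *(Lovász & Vempala, 2007, Section 5.) A nonconstant affine function $X$ of a log-concave random vector is log-concave. If $X$ has variance $\sigma^2$, its density is at most $1/\sigma$, and $\Pr(|X-\mathbb EX|>x\sigma)\le e^{1-x}$ for all $x\ge0$.*

(c) *(Lovász & Vempala, 2006; 2007.) Let $\Phi$ be convex and $G$-Lipschitz on the unit ball. A point of the ball whose law is within total variation $\zeta$ of the density proportional to $e^{-\Phi}$ can be generated with $\mathrm{poly}(d,G,1/\zeta)$ evaluations of $\Phi$ and arithmetic operations.*

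Every $\hat\ell_t$ is convex, so (a) and (b) apply to every $\pi_t$. Under the hypotheses of Theorem 2, we also have

$$\epsilon/2<\tau_L\le\epsilon<\tau_0\le1,\qquad L+1\le\log_2(1/\epsilon)+2\le1/\epsilon.$$

**Lemma 2.** *Let $v\in\mathbb R^d$, $u\sim\pi_t$, $X:=\langle v,u-w_t\rangle$ and $\sigma:=\|v\|_{\Sigma_t}$. Then:*

(i) *$\sigma\le\tau_0\|v\|$ and $|\mathbb EX|\le\epsilon\sigma$;*

(ii) *$\mathbb EX_+\ge\sigma/10$;*

(iii) *$(\mathbb E|X|^n)^{1/n}\le1.05\,(e\,n!)^{1/n}\sigma$ for all integers $n\ge1$.*

*Proof.* We may assume $v\ne0$. Part (i) follows from Lemma 1(a), condition (2) and the Cauchy–Schwarz inequality.

By the density bound in Lemma 1(b), $\Pr(|X|\le x)\le2x/\sigma$. Hence $\mathbb E|X|\ge\int_0^{\sigma/2}(1-2x/\sigma)\,dx=\sigma/4$, and

$$\mathbb EX_+=\tfrac12(\mathbb E|X|+\mathbb EX)\ge\tfrac12\big(\tfrac14-\tfrac1{20}\big)\sigma=\sigma/10.$$

Integrating the tail bound gives $\mathbb E|X-\mathbb EX|^n\le e\,n!\,\sigma^n$. Minkowski's inequality and (i) then give (iii). ∎

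### A.1 Proof of Theorem 2

Fix a round $t$. For the analysis, generate all of $g_0,\dots,g_L$ independently of $J_t$, and define $\phi_0,\dots,\phi_L$ as if $J_t=L$. Each $\phi_j$ depends only on $g_0,\dots,g_j$, so this does not change the algorithm. Since $\Pr(J_t\ge j)=q_j$,

$$\ell_t:=\mathbb E_{J_t}[\hat\ell_t]=\sum_{j=0}^L\phi_j.$$

Let $B_t$ be the indicator that some $g_j$ fails to be a $\tau_j$-subgradient. Then $\mathbb EB_t\le(L+1)\epsilon^2\le\epsilon$.

**Lemma 3** (Surrogate Lemma). *For every $u\in W$,*

$$f(w_t;z_t)-f(u;z_t)\le\mathbb E_{\pi_t}[\ell_t]-\ell_t(u)+2\epsilon+4B_t.$$

*Proof.* Write $x:=u-w_t$ and $F:=f(u;z_t)-f(w_t;z_t)+4B_t$. By (1) and Lemma 2(i), every level $j$ satisfies

$$\langle g_j,x\rangle\le F+\tau_j,\qquad\langle g_j,\mu_t-w_t\rangle\ge-\epsilon.$$

If all levels are stable, the sum telescopes to $\ell_t(u)=\langle g_L,x\rangle$. Then $\ell_t(u)\le F+\epsilon$ and $\mathbb E_{\pi_t}[\ell_t]\ge-\epsilon$, which proves the claim.

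Otherwise, let $j$ be the first unstable level and let $\bar v:=30\tau_jv_j/\|v_j\|_{H_t}$. This is $v_j$ times a factor in $(0,1)$, so

$$\ell_t(u)=\langle g_{j-1},x\rangle+\langle\bar v,x\rangle_+\le\max\{\langle g_{j-1},x\rangle,\langle g_j,x\rangle\}\le F+\tau_{j-1}.$$

By (2), $\|\bar v\|_{\Sigma_t}\ge30\tau_j/\sqrt2\ge20\tau_j$. Lemma 2(ii) therefore gives

$$\mathbb E_{\pi_t}[\ell_t]\ge-\epsilon+2\tau_j=-\epsilon+\tau_{j-1}.$$

Subtracting the two bounds cancels $\tau_{j-1}$ and proves the claim. ∎

**Lemma 4** (One-Step Lemma). *Let $s_t:=300\,\tau_{J_t}/q_{J_t}$. Then*

$$\ln\mathbb E_{\pi_t}\big[e^{-\eta\hat\ell_t}\big]\le-\eta\,\mathbb E_{\pi_t}[\hat\ell_t]+6\eta^2s_t^2,\qquad6\eta\,\mathbb E[s_t^2]\le\epsilon.$$

*Proof.* Each $|\phi_j(u)|$ is at most $|\langle v,u-w_t\rangle|$ for some $v$ with $\|v\|_{\Sigma_t}\le30\sqrt2\,\tau_j$. For $j=0$ this follows from Lemma 2(i). For $j\ge1$ it follows from Step 4 and (2). By Lemma 2(iii) and Minkowski's inequality,

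$$\big(\mathbb E_{\pi_t}|\hat\ell_t|^n\big)^{1/n}\le45\,(e\,n!)^{1/n}\sum_{j=0}^{J_t}\frac{\tau_j}{q_j}\le(e\,n!)^{1/n}s_t.$$

The last step uses that $\tau_j/q_j$ grows geometrically with ratio at least $2^{1/4}$, and that $45/(1-2^{-1/4})<300$.

Let $V:=\sum_{j=0}^L\tau_j^2/q_j=S/\Lambda$, so that $\eta=10^{-6}\epsilon/V$. Since $\tau_j/q_j\le V/\tau_j\le2V/\epsilon$, we have $\eta s_t\le1/2$. Expanding the exponential gives

$$\mathbb E_{\pi_t}\big[e^{-\eta\hat\ell_t}\big]\le1-\eta\,\mathbb E_{\pi_t}[\hat\ell_t]+e\sum_{n\ge2}(\eta s_t)^n\le1-\eta\,\mathbb E_{\pi_t}[\hat\ell_t]+6\eta^2s_t^2.$$

The first claim follows from $\ln y\le y-1$. For the second, $\Pr(J_t=j)\le q_j$ gives $\mathbb E[s_t^2]\le9\cdot10^4V$. ∎

**Excess risk.** Let $w^*$ minimize $R$, and let $\rho$ be uniform on $(1-\epsilon)w^*+\epsilon W$. Then $\mathbb E_\rho[R]\le R(w^*)+2\epsilon$. Since $\pi_1\ge e^{-\Lambda/2}/\mathrm{vol}(W)$ on $W$,

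$$\mathrm{KL}(\rho\|\pi_1)\le d\ln(1/\epsilon)+\Lambda/2=3\Lambda/2.$$

The update in Step 5 gives the identity

$$\mathrm{KL}(\rho\|\pi_{t+1})-\mathrm{KL}(\rho\|\pi_t)=\eta\,\mathbb E_\rho[\hat\ell_t]+\ln\mathbb E_{\pi_t}\big[e^{-\eta\hat\ell_t}\big].$$

Apply Lemma 4, take expectations and sum over $t$. As $\eta T\ge2\Lambda/\epsilon$, we obtain

$$\frac1T\sum_{t=1}^T\mathbb E\big[\mathbb E_{\pi_t}[\ell_t]-\mathbb E_\rho[\ell_t]\big]\le\frac{3\Lambda}{2\eta T}+\epsilon\le2\epsilon.$$

Now average Lemma 3 over $u\sim\rho$. Because $z_t$ is independent of $w_t$,

$$\frac1T\sum_{t=1}^T\mathbb E[R(w_t)]-\mathbb E_\rho[R]\le2\epsilon+2\epsilon+4\epsilon.$$

By convexity, the excess risk is at most $10\epsilon$. Level $j$ is called in round $t$ only if $J_t\ge j$, which gives the bound $Tq_j$.

**Implementation.** Let $W$ be the unit ball. The density $\pi_t$ is proportional to $e^{-\Phi_t}$, where $\Phi_t$ is an explicit convex quadratic plus at most $T$ hinge functions. Its Lipschitz constant is at most $\Lambda+2\eta T(L+1)/q_L=\mathrm{poly}(d,1/\epsilon)$, and evaluating it needs no queries.

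Take $w_t$ and $H_t$ to be the empirical mean and covariance of $N$ independent samples from $\pi_t$. For the whitened samples $x_i:=\Sigma_t^{-1/2}(u_i-\mu_t)$, Lemma 1(b) gives

$$\mathbb E\Big\|\frac1N\sum_ix_i\Big\|^2=\frac dN,\qquad\mathbb E\Big\|\frac1N\sum_ix_ix_i^\top-I\Big\|_F^2\le\frac{\mathbb E\|x_1\|^4}N\le\frac{24e\,d^2}N.$$

By Markov's inequality, a polynomial $N$ ensures (2) with probability at least $1-\epsilon/(2T)$. Generate each sample by Lemma 1(c) with $\zeta=\epsilon/(2TN)$. Then (2) holds in all rounds with probability at least $1-\epsilon$.

On that event, the run agrees with an ideal run that substitutes the exact moments whenever (2) fails. The ideal run has excess risk at most $10\epsilon$, and $R$ varies by at most 2 on $W$. The implemented algorithm therefore has excess risk at most $12\epsilon$. ∎

### A.2 Proof of Theorem 3

It suffices to reach excess risk $O(\epsilon)$ and then rescale $\epsilon$.

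If $\Lambda\ge\epsilon^{-2}$, use Theorem 1 with $\tau=\epsilon$ and $T=\lceil\epsilon^{-2}\rceil$. Its cost $O(\epsilon^{-2-p})$ is within the claimed bound, because $\epsilon^{-2}\le\bar d\ln(1/\epsilon)$.

Otherwise $\bar d=d$, and we use Theorem 2 with $a=1+p/2\ge5/4$. Since $p-a=a-2$, the cost is of order

$$T\sum_{j=0}^Lq_j\tau_j^{-p}=T\Lambda^{p/2}S=O\big(S^2\Lambda^{p/2}\epsilon^{-2}\big).$$

- For $p<2$, we have $S=O(1)$. The cost is $O(\Lambda^{p/2}\epsilon^{-2})$, and $T=O(\epsilon^{-2})$.
- For $p=2$, we have $S=L+1$. The cost is $O(d\,\epsilon^{-2}\log^3(1/\epsilon))$.
- For $p>2$, we have $S^2=O((\tau_0/\epsilon)^{p-2})$. The cost is $O(\Lambda\epsilon^{-p})$. ∎

### A.3 Proof of Theorems 4 and 5

We hide a biased coin in each example, so that reading the coin requires a long attack. The first lemma is a sequential form of Assouad's argument.

**Lemma 5.** *Let $\theta\in\{\pm1\}^D$ and $0<\nu\le1/2$. A procedure has side randomness whose law does not depend on $\theta$. It adaptively tosses a bounded number $U$ of coins. For each toss it picks $i\in[D]$ and receives a fresh sign with mean $\nu\theta_i$. It then outputs $\hat w$. Suppose that for every $\theta$, the expected fraction of $i\in[D]$ with $\theta_i\hat w_i\ge0$ is at most $1/5$. Then $\max_\theta\mathbb E_\theta[U]\ge D/(8\nu^2)$.*

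*Proof.* Let $P_\theta$ be the joint law of the side randomness and the tosses. Let $\theta^i$ be $\theta$ with coordinate $i$ flipped, and let $U_i$ count the tosses of index $i$. By the chain rule,

$$\mathrm{KL}(P_\theta\|P_{\theta^i})=\nu\ln\frac{1+\nu}{1-\nu}\cdot\mathbb E_\theta[U_i]\le4\nu^2\,\mathbb E_\theta[U_i].$$

If the conclusion fails, the inequalities of Pinsker and Jensen show that $\mathrm{TV}(P_\theta,P_{\theta^i})$ is at most $1/2$ on average over $(\theta,i)$. The error probabilities for coordinate $i$ under $\theta$ and $\theta^i$ sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^i})$. The average error fraction is then at least $1/4$, a contradiction. ∎

**Definition 2.** Let $y\in\{\pm1\}$ be a label and let $\omega$ be a finitely valued random key. A family $\psi(t,\delta;y,\omega)$ on $[-1,1]\times\Delta$ is *$(\tau,K,\xi)$-hiding* if it has the following properties.

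- **(P1)** $\max_{\delta}\psi(t,\delta;y,\omega)=|t+\tau y|+C$ for a constant $C$.
- **(P2)** A rule that sees only $\omega$ and the successive query points $\delta$ either declares a query *opening* or returns a *hint*. Before the first opening query, the value and gradient of $\psi$ can be computed from the query and its hint. Query number $K+1$ is always opening.
- **(P3)** Fix $q\le K$ and any $q$ query points. Conditionally on the first $q-1$ queries not being opening, and on their hints, query $q$ is opening with probability at most $\xi$.

Given such a family with $\tau\le1$ and a scale $c_0>0$, suppose that $\tau\ge20\epsilon/c_0$. Set

$$D:=\min\{d,\lfloor\tau^{-2}\rfloor\},\qquad\nu:=\frac{10\epsilon}{c_0\tau}\le\frac12.$$

For $\theta\in\{\pm1\}^D$, draw $z=(i,y,\omega)$ with $i$ uniform on $[D]$, $\mathbb E[y\mid i]=\nu\theta_i$, and $\omega$ independent of $(i,y)$. Let $W$ be the unit ball and

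$$h(w,\delta;z):=c_0\,\psi(w_i,\delta;y,\omega).$$

**Lemma 6** (Reduction Lemma). *Suppose an algorithm has excess risk at most $\epsilon$ and cost at most $Q$ for every $\theta$. Stop it before it exceeds $10Q$ queries, and let $U$ be the number of opened examples. Then*

$$\frac{c_0^2\min\{1,d\tau^2\}}{1600\,\epsilon^2}\le\max_\theta\mathbb E_\theta[U]\le10Q\Big(\xi+\frac1K\Big).\tag{4}$$

*If no example is queried more than $K$ times, the term $1/K$ can be dropped.*

*Proof.* Let $[t]_\tau$ denote $t$ clipped to $[-\tau,\tau]$. Then

$$\mathbb E\big[|t+\tau y|\ \big|\ i\big]=\max\{|t|,\tau\}+\nu\theta_i[t]_\tau.$$

This has minimum $\tau(1-\nu)$ at $t=-\tau\theta_i$, and it is at least $\tau$ when $\theta_it\ge0$. The point $-\tau\theta$, padded with zeros, lies in $W$. By (P1), $R(\hat w)-\min R$ is therefore at least $c_0\nu\tau=10\epsilon$ times the fraction of $i$ with $\theta_i\hat w_i\ge0$.

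The expected fraction is thus at most $1/10$. By Markov's inequality, stopping the algorithm and returning an arbitrary point raises it to at most $1/5$.

Regard the algorithm's seed and all pairs $(i,\omega)$ as side randomness. By (P2), the run is determined by this randomness and the labels of the opened examples. Each newly opened label is a fresh coin. Lemma 5 and $D\tau^2\ge\frac12\min\{1,d\tau^2\}$ give the left inequality.

For the right inequality, strengthen the oracle. It reveals $i$ and the hint at a nonopening query, and all of $z$ at an opening query. This suffices to simulate the original oracle.

Fix the seed and a transcript of the stronger oracle. These determine all query points up to and including the next one. The event of observing this transcript is an intersection of events that each concern a single example. The examples are independent, so (P3) applies conditionally on the transcript. Hence each of the first $K$ queries to a still unopened example opens it with probability at most $\xi$.

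These queries open at most $10Q\xi$ examples in expectation. Every other opened example has received more than $K$ queries, and there are at most $10Q/K$ of those. ∎

**Lemma 7** (Hiding Families). *In each of the cases (S), (L) and (N), there are $c_0,c_1\in(0,1]$ such that for every integer $K\ge1$ there is a $(c_1K^{-1/p},K,\xi)$-hiding family on $\Delta=[-k^{-1/2},k^{-1/2}]^k$ with $\xi\le1/K$. The resulting loss $h$ satisfies Assumptions 1 and 2 and has the joint regularity stated in Theorem 4. In cases (S) and (L), $k=O(K^3\log(2K))$ suffices, and $\xi$ can be made arbitrarily small by increasing $k$.*

*Proof for (S) and (L).* Let $k=4Kn_0$ for an integer $n_0$, and set

$$b:=\frac1{8\sqrt K},\qquad\gamma:=\frac b{2K},\qquad r:=\frac\gamma8,\qquad s(\delta):=\frac4{\sqrt k}\sum_{l\le k/4}\delta_l.$$

On $\Delta$, the linear function $s$ has range $[-1,1]$, and $\|\nabla s\|=2$. Split the next $k/4$ coordinates into $K$ blocks of size $n_0$. The key consists of unit vectors $\omega_1,\dots,\omega_K$, where $\omega_l$ is supported on block $l$ and has independent uniform entries $\pm n_0^{-1/2}$. Define

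$$\lambda_0(\delta):=-b\,(2+y\,s(\delta)),\qquad\lambda_l(\delta):=\langle\omega_l,\delta\rangle-l\gamma\quad(1\le l\le K),$$

$$\Gamma(\delta):=\min_{x\in\mathbb R^k}\Big\{\max_{0\le l\le K}\lambda_l(x)+\frac{\|x-\delta\|^2}{2r}\Big\},\qquad\psi:=t\,s(\delta)-\kappa\,\Gamma(\delta).$$

Here $\kappa=r$ in case (S) and $\kappa=1$ in case (L).

All pieces $\lambda_l$ are 1-Lipschitz. The Moreau envelope $\Gamma$ is therefore convex, 1-Lipschitz and $1/r$-smooth, and $c_0=1/4$ gives the required regularity.

We use one locality property: deleting pieces that are more than $2r$ below the maximum at $\delta$ changes neither $\Gamma(\delta)$ nor $\nabla\Gamma(\delta)$. Indeed, the minimizer $x$ for the reduced maximum has $\|x-\delta\|\le r$, so the deleted pieces are inactive at $x$. Thus $x$ is also the minimizer for the full maximum, and both gradients equal $(\delta-x)/r$.

*(P1).* Keeping only $\lambda_0$ gives $\Gamma\ge\lambda_0-2rb^2$. Now set block $l$ of $\delta$ to $-k^{-1/2}\mathrm{sign}(\omega_l)$ for every $l$. Then $\lambda_l(\delta)\le-4b$ for $l\ge1$, while $\lambda_0(\delta)\ge-3b$. Since $b>2r$, locality gives $\Gamma(\delta)=\lambda_0(\delta)-2rb^2$. The value $s(\delta)\in[-1,1]$ can still be chosen freely. Consequently,

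$$\max_\delta\psi=|t+\kappa by|+\kappa(2b+2rb^2).$$

So $\tau=\kappa b$, which equals $K^{-2}/1024$ in case (S) and $K^{-1/2}/8$ in case (L).

*(P2).* Declare query $q\le K$ opening if $|\langle\omega_l,\delta\rangle|>\gamma/4$ for some $l\ge q$. Otherwise, return the hint $(\omega_1,\dots,\omega_q)$. At a nonopening query,

$$\lambda_q\ge-q\gamma-\frac\gamma4,\qquad\lambda_l\le-(q+1)\gamma+\frac\gamma4\quad(l>q),\qquad\lambda_0\le-b\le-(K+1)\gamma.$$

Thus $\lambda_0$ and all $\lambda_l$ with $l>q$ are at least $\gamma/2=4r$ below $\lambda_q$. By locality, the hint determines the answer.

*(P3).* For fixed $\delta\in\Delta$, Hoeffding's inequality and a union bound give

$$\Pr\big(\exists\,l:\ |\langle\omega_l,\delta\rangle|>\gamma/4\big)\le\xi_0:=2Ke^{-k\gamma^2/32}.$$

We have $\xi_0\le1/(2K)$ once $k\ge8192K^3\ln(4K^2)$. The hints before query $q$ involve only $\omega_1,\dots,\omega_{q-1}$. The absence of earlier openings conditions $(\omega_q,\dots,\omega_K)$ on an event of probability at least $1-K\xi_0\ge1/2$. Hence (P3) holds with $\xi=2\xi_0\le1/K$, and $\xi\to0$ as $k\to\infty$.

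*Proof for (N).* Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ with $\chi(x)=1$ for $x\ge1/(2\sqrt k)$. For a constant $c_k\le1$, the set $\{\delta\in\Delta:\delta_1\ge1/(2\sqrt k)\}$ contains $2K$ disjoint closed balls of radius $r=c_kK^{-1/k}$. Call their centers $x_1,\dots,x_{2K}$. Let $\omega$ be uniform on $[2K]$, and set

$$\psi:=t\,\chi(\delta_1)+r^2\Big(1-\frac{\|\delta-yx_\omega\|^2}{r^2}\Big)_+^2.$$

The second term is 4-Lipschitz and 8-smooth. A constant $c_0$ depending only on $k$ therefore gives the required regularity. Moreover,

$$\max_\delta\psi=\max\{-yt,\ yt+r^2\}=|t+yr^2/2|+r^2/2,$$

which is (P1) with $\tau=r^2/2=\frac12c_k^2K^{-2/k}$.

Declare query $q\le K$ opening if it lies within distance $r$ of $x_\omega$ or $-x_\omega$. At any other point, $\psi$ agrees locally with $t\chi(\delta_1)$, so (P2) holds with empty hints. Each nonopening query excludes at most one of the $2K$ keys, so (P3) holds with $\xi=1/K$. ∎

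**Proof of Theorem 4.** Let $\epsilon_0:=c_0c_1/20$, and let $\tau^*\in[\epsilon,1]$ attain the maximum in (3). Choose the largest integer $K$ such that

$$\tau:=c_1K^{-1/p}\ge\max\{c_1\tau^*,\ 20\epsilon/c_0\}.$$

Such a $K\ge1$ exists because $\epsilon\le\epsilon_0$. Consecutive values of $K^{-1/p}$ differ by a factor of at most 4. Hence $\tau=\Theta(\tau^*)$ and $K=\Theta((\tau^*)^{-p})$. Lemmas 6 and 7 give

$$Q\ge\frac K{20}\cdot\frac{c_0^2\min\{1,d\tau^2\}}{1600\,\epsilon^2}=\Omega(Q_p(d,\epsilon)).$$

In case (S), $\tau^*=\max\{\epsilon,d^{-1/2}\}$. Thus $K\le d^{1/4}$, and $k=O(d^{3/4}\log(2d))$ suffices. ∎

**Proof of Theorem 5.** Apply Lemma 6 with $Q=nm$. First take $K=1$, so that $\tau=c_1$. Since $U\le n$, the left inequality of (4) gives $n=\Omega(\epsilon^{-2})$.

Next take the largest $K$ with $c_1K^{-1/p}\ge20\epsilon/c_0$, so that $K=\Theta(\epsilon^{-p})$. If $m\le K$, then $\mathbb E_\theta[U]\le10nm\xi$, which tends to zero as $k\to\infty$. The left side of (4) is positive and does not depend on $k$, a contradiction. Hence $m>K$. ∎

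### A.4 Proof of Theorem 6

**Upper bound.** Given $z$ and $\tau$, average $m=O(\tau^{-2}\log(1/\epsilon))$ conditional draws to obtain $(\hat M,\hat b)$. The mean of $m$ i.i.d. vectors in the unit ball of a Hilbert space deviates from its expectation by more than $x$ with probability at most $2e^{-mx^2/8}$ (Pinelis, 1994). Hence, with probability at least $1-\epsilon^2$,

$$\|\hat M-\mathbb E[M\mid z]\|_F+\|\hat b-\mathbb E[b\mid z]\|\le\tau/2.$$

The function $\hat f(u):=\Psi(\hat Mu+\hat b;z)$ is always convex and 1-Lipschitz. On the event above, it is within $\tau/2$ of $f(\cdot;z)$ on $W$. Its subgradients at $w$ are then $\tau$-subgradients of $f(\cdot;z)$.

This gives an $\epsilon^2$-reliable attack of cost $O(\tau^{-2}\log(1/\epsilon))$. The calculation of Appendix A.2 with $p=2$ proves the bound.

**Lower bound.** Let $\nu:=10\epsilon$ and $D:=\min\{d,\lfloor\nu^{-2}\rfloor\}$. Let $z=i$ be uniform on $[D]$, $\Psi=|\cdot|$ and $Mw=w_i$. Let $b$ be a sign with conditional mean $\nu\theta_i$. Then

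$$R(w)=\frac1D\sum_{i=1}^D|w_i+\nu\theta_i|,\qquad\min_WR=0.$$

The risk is at least $\nu$ times the fraction of $i$ with $\theta_iw_i\ge0$. Suppose an algorithm of cost $Q$ has excess risk at most $\epsilon$ for every $\theta$. Stopping it before it exceeds $10Q$ draws leaves an expected error fraction of at most $1/5$. Lemma 5 gives $10Q\ge D/(8\nu^2)$, so $Q=\Omega(\bar d\,\epsilon^{-2})$. ∎
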